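# Finite-Sample and Second-Order Optimal Combination of List Experiments and Direct Questions

Claude

*Autonomous unpublished manuscript*

**Abstract.** When every respondent in a list experiment is also asked the sensitive question directly, the two answers can be combined to estimate prevalence. Aronow, Coppock, Crawford, and Green showed that their combined estimator has smaller asymptotic variance than the difference in means. Under the same assumptions, we construct an estimator whose mean squared error is strictly smaller than that of the combined estimator, at every sample size $n\ge2$ and in every population. Multiplied by $n^2$, the reduction converges to $4\pi^2/L^2$, where $L$ measures how far the count distributions can be tilted before they contradict the assumptions. We prove that this gain cannot be improved. A variant with the same limiting gain beats the difference in means at every sample size. Finally, when the counts of those who deny the behavior have variance at least $1/4$, a closed-form estimator has mean squared error below the first-order efficiency bound for every $n$.

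## 1 Introduction

A list experiment protects respondents by asking only how many items on a list apply to them. A random subset of respondents sees a list that includes a sensitive item, and the difference in mean counts estimates that item's prevalence. The price of this protection is high variance. Aronow, Coppock, Crawford, and Green (2015, hereafter ACCG) lower the price by also asking everyone directly. Admissions are taken at face value, and the list is used only among those who answer "No." Their main result (Proposition 3 of the arXiv version) is that this combined estimator is asymptotically more precise than the difference in means.

Two questions remain. The first is whether the combined estimator can itself be improved. The second is whether any improvement can be guaranteed at the sample size actually collected. The combined estimator post-stratifies on the direct answer, and post-stratification carries a cost of order $n^{-2}$ that a limiting variance does not register (Miratrix, Sekhon, and Yu 2013).

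Our approach rests on a fact that the combined estimator does not use: the sensitive item raises a count by either zero or one. If a treated respondent reports fewer items than a control respondent, or at least two more, the non-sensitive items must be partly responsible. The balance between these two kinds of pairs indicates the direction of the sampling error. The same fact restricts the two count distributions, and these restrictions determine exactly how much can be gained.

Earlier work has gained precision from regression models (Imai 2011; Blair and Imai 2012), joint models of list and direct answers (Eady 2017), external information (Chou, Imai, and Rosenfeld 2020), and the design of the lists (Droitcour et al. 1991; Glynn 2013). We keep the data and assumptions of ACCG. Our asymptotic arguments build on second-order minimax theory. The cotangent correction and the squared-sine prior are due to Levit (1980) and Bickel (1981) for a bounded normal mean, and our lower bound uses the integration by parts behind the van Trees inequality (Gill and Levit 1995). Landsman (2001) applies this theory to exponential dispersion models. Sudijono, Dobriban, and Tchetgen Tchetgen (2026) apply it to the worst-case risk of randomized experiments.

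Our contribution is to find the best second-order gain for the list experiment and to attain it with an estimator that wins in every population at every sample size. We also give two finite-sample versions of the ACCG comparison with the difference in means. We close with an illustration and some caveats.

## 2 Setting and Identification

We sample $n$ subjects independently. Subject $i$ has a sensitive trait $X_i\in\{0,1\}$, a direct answer $Y_i\in\{0,1\}$, and a count $W_i\in\{0,\dots,J\}$ of non-sensitive items. The subject receives the treatment list ($Z_i=1$) with known probability $\gamma_1\in(0,1)$ and the control list ($Z_i=0$) with probability $\gamma_0=1-\gamma_1$. We observe $(Y_i,Z_i,V_i)$, where $V_i$ is the reported count. The target is $\mu=\Pr[X_i=1]$. The assumptions are those of ACCG.

**Assumption 1 (Monotonicity).** $Y_i\le X_i$.

**Assumption 2 (No Liars and No Design Effects).** $V_i=W_i+X_iZ_i$.

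**Assumption 3 (Treatment Independence).** $Z_i$ is independent of $(W_i,X_i,Y_i)$.

**Assumption 4 (Non-degenerate Distributions).** $\mathrm{Var}[Y_i]>0$, and $\mathrm{Var}[V_i\mid Z_i=z,Y_i=y]>0$ for all $z,y$.

Fix $J$ and $\gamma_1$, and let $\mathcal P$ be the set of populations satisfying Assumptions 1–4. Write
$$q=\Pr[Y_i=1],\quad r=1-q,\quad \tau=\Pr[X_i=1\mid Y_i=0],\quad \omega^2=\mathrm{Var}[W_i\mid Y_i=1],$$
so that $\mu=q+r\tau$. Let $f_z$ be the distribution of $V_i$ on $\{0,\dots,J+z\}$ given $Z_i=z$ and $Y_i=0$. Denote its distribution function, mean and variance by $F_z$, $\nu_z$ and $\sigma_z^2$. Then $\tau=\nu_1-\nu_0$.

**Lemma 1.** *A pair $f=(f_0,f_1)$ is compatible with Assumptions 1–3 if and only if*
$$F_0(j-1)\le F_1(j)\le F_0(j),\qquad j=0,\dots,J.\tag{1}$$

*Proof.* The assumptions give
$$\Pr[W_i=j,X_i=0\mid Y_i=0]=F_1(j)-F_0(j-1),\qquad \Pr[W_i=j,X_i=1\mid Y_i=0]=F_0(j)-F_1(j).$$
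Conversely, under (1) these differences are nonnegative, sum to one, and define a population that produces $f$. ∎

These identities appear in Blair and Imai (2012) and Glynn (2013). We call a population *interior* if all the inequalities in (1) are strict. Lebesgue-almost every admissible $(q,f)$ is interior.

Let $n_z$ be the size of arm $z$, let $N_z$ be the number in that arm who answer "No," and put $N=N_0+N_1$. On the event $\mathcal E=\{N_0N_1>0\}$, let $\hat\tau$ be the difference in mean counts among those who answer "No." Off $\mathcal E$, set $\hat\tau=1/2$. The combined estimator is
$$\hat\mu=\overline Y+(1-\overline Y)\hat\tau .$$
The standard estimator $\hat\mu_S$ is the full-sample difference in means, set to $1/2$ if an arm is empty.

**Lemma 2.** *For $P\in\mathcal P$, the asymptotic variances of $\sqrt n\,\hat\mu$ and $\sqrt n\,\hat\mu_S$ satisfy*
$$\sigma^2=qr(1-\tau)^2+r\sum_z\frac{\sigma_z^2}{\gamma_z},\qquad \sigma_S^2=\sum_z\frac{\mathrm{Var}[V_i\mid Z_i=z]}{\gamma_z}\ \ge\ \sigma^2+\frac{q\omega^2}{\gamma_0\gamma_1}.$$

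Lemma 2 is established by ACCG in their Proposition 1 and the proof of their Proposition 3.

## 3 Estimation and Efficiency

We measure an estimator $\tilde\mu$ by its *gain* over the combined estimator,
$$G_n(\tilde\mu)=n^2\big(\mathrm{MSE}[\hat\mu]-\mathrm{MSE}[\tilde\mu]\big),$$
which is a function of the population. All remaining proofs are in the Appendix.

The obvious ways to use (1) are to truncate $\hat\tau$ to $[0,1]$ or to maximize the nonparametric likelihood subject to (1). In an interior population, both return $\hat\mu$ except with exponentially small probability. Their gains there tend to zero.

### 3.1 A pairwise correction

Let $h(d)=\mathbb 1\{d\le-1\}-\mathbb 1\{d\ge2\}$. Let $\hat U$ be the average of $h(V_i-V_j)$ over all pairs of a treated subject $i$ and a control subject $j$ who both answer "No." Off $\mathcal E$, set $\hat U=0$. Define
$$\hat\mu_U=\hat\mu+\hat U/n,\qquad H=H(f)=\sum_{v,v'}f_1(v)f_0(v')\,h(v-v')^2 .$$
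Under Assumption 4, the difference of independent draws from $f_1$ and $f_0$ takes at least three values, so $H>0$.

**Proposition 1.** *For every $n\ge2$ and $P\in\mathcal P$, we have $G_n(\hat\mu_U)\ge H\Pr[\mathcal E]>0$.*

### 3.2 The optimal correction

To obtain the largest gain, we follow the direction in which $\mu$ is hardest to estimate. For real $t$, define the tilted distributions
$$f_1^t(v)\propto f_1(v)e^{tv/\gamma_1},\qquad f_0^t(v)\propto f_0(v)e^{-tv/\gamma_0}.$$
Let $\tau^t$ be the difference of their means, and set
$$\operatorname{logit}q^t=\operatorname{logit}q+\int_0^t(1-\tau^{t'})\,dt' .$$
Leaving the law of $W_i$ given $Y_i=1$ unchanged, we obtain a path $P^t$ of distributions for the observed data.

Each $F_1^t(j)$ is nonincreasing in $t$, and each $F_0^t(j)$ is nondecreasing. Hence the values of $t$ for which $f^t$ satisfies (1) form a closed interval containing zero. Call its endpoints $t_-$ and $t_+$, and define
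$$L=L(P)=t_+-t_-\in[0,\infty].$$
The length $L$ is constant along the path. It is finite whenever $f_0$ is not confined to two adjacent values, because $\tau^t$ then leaves $[0,1]$ in both directions.

The following is our main result.

**Proposition 2.** *There is an estimator $\hat\mu_*$, depending only on the data, $J$ and $\gamma_1$, such that for every $P\in\mathcal P$:*

*(a) $\mathrm{MSE}[\hat\mu_*]<\mathrm{MSE}[\hat\mu]$ for every $n\ge2$;*

*(b) $\displaystyle\lim_{n\to\infty}G_n(\hat\mu_*)=4\pi^2/L^2$, with the conventions $1/0=\infty$ and $1/\infty=0$.*

The estimator adds to $\hat\mu$ a regularized sample version of
$$\frac{2\pi}{nL}\cot\Big(\frac{-\pi t_-}{L}\Big),$$
together with a small multiple of $\hat U/n$. The first term produces the limit in (b). The second absorbs the approximation errors uniformly over $\mathcal P$, which yields (a). Both terms vanish off $\mathcal E$. Thus the convention for empty cells plays no role, and (a) also holds conditionally on $\mathcal E$.

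The next result shows that the limit in (b) is the best possible.

**Proposition 3.** *Fix the law of $W_i$ given $Y_i=1$. Let $\tilde\mu$ be any sequence of estimators whose gains are bounded below, uniformly in $n$, on each compact set of interior populations. Suppose that $\Gamma=\liminf_nG_n(\tilde\mu)$ is nonnegative. Then for almost every interior $(q,f)$,*
$$\frac2L\int_{t_-}^{t_+}\Gamma(P^t)\sin^2\!\Big(\frac{\pi(t-t_-)}{L}\Big)\,dt\ \le\ \frac{4\pi^2}{L^2}.\tag{2}$$
*In particular, if $\Gamma\ge4\pi^2/L^2$ almost everywhere, then $\Gamma=4\pi^2/L^2$ almost everywhere.*

The hypotheses cover every estimator that is never worse than $\hat\mu$. The weights in (2) integrate to one, so $\hat\mu_*$ attains equality on every interior path. A competitor that gains more than $\hat\mu_*$ on a set of positive measure must gain less on another such set.

## 4 Comparisons with the Standard Estimator

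We now return to the comparison made by ACCG. It can be made exact at every sample size, with no further assumption and without giving up the optimal gain.

**Proposition 4.** *There is an estimator $\hat\mu_{**}$ such that, for every $P\in\mathcal P$,*
$$\mathrm{MSE}[\hat\mu_{**}]<\mathrm{MSE}[\hat\mu_S]\ \text{ for every }n\ge2,\qquad\text{and}\qquad G_n(\hat\mu_{**})\to4\pi^2/L^2 .$$

If the counts vary at least as much as one fair coin, the whole asymptotic margin $\sigma_S^2-\sigma^2$ is available at every sample size. Shrinking toward $1/2$, in the manner of Hodges and Lehmann (1950), define
$$\hat\mu_\lambda=\overline Y+(1-\overline Y)\Big[\tfrac12+\lambda\big(\hat\tau-\tfrac12\big)\Big],\qquad \lambda=\frac{N_0N_1}{(N_0+1)(N_1+1)} .$$

**Proposition 5.** *(a) If $P\in\mathcal P$ and $\sigma_0^2,\sigma_1^2\ge1/4$, then for every $n\ge1$,*
$$n\,\mathrm E\big[(\hat\mu_\lambda-\mu)^2\mid Z_1,\dots,Z_n\big]\le qr(1-\tau)^2+r\sum_z\sigma_z^2\,\frac{n+1}{n_z+1},\tag{3}$$
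*and consequently $n\,\mathrm{MSE}[\hat\mu_\lambda]<\sigma^2<\sigma_S^2$.*

*(b) The variance condition cannot be deleted. No estimator satisfies $\sup_{P\in\mathcal P}(n\,\mathrm{MSE}-\sigma^2)\le0$ for all large $n$.*

With fixed nonempty arms, the variance of $\hat\mu_S$ is exactly $\sigma_S^2/n$, evaluated at $\gamma_z=n_z/n$. By (3), $\hat\mu_\lambda$ then improves on it by more than $(\sigma_S^2-\sigma^2)/n$.

## 5 Illustration

Take $J=4$, $\gamma_1=1/2$ and $q=0.1$. Among those who answer "No," let all five items be independent fair coins. Then $\sigma^2=4.0725$.

The tilted counts are $\mathrm{Binomial}(5,p)$ and $\mathrm{Binomial}(4,1-p)$, where $\operatorname{logit}p=2t$. Condition (1) requires $(1-p)^5\le p^4$ and $p^5\le(1-p)^4$, which force $0.46<p<0.54$. Hence $L<0.161$ and $4\pi^2/L^2>1500$.

One additional respondent lowers the mean squared error by about $\sigma^2/n^2$. In the limit, the correction is therefore worth more than 360 respondents. Using only the restriction $0\le\tau\le1$ would replace $L$ by $\log(5/4)$ and roughly halve the constant.

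## 6 Discussion

The combined estimator is inadmissible at every sample size $n\ge2$ under the assumptions that justify it. Its limiting variance cannot be lowered throughout any open set of populations (see Lemma 4 in the Appendix). The room for general improvement thus lies at order $n^{-2}$, and Propositions 2 and 3 determine how much room there is.

Three caveats apply. First, $\hat\mu_*$ and $\hat\mu_{**}$ use tuning sequences that decrease slowly, and we have not computed numerical values for them. The limit in Section 5 may be approached only in large samples. The estimators $\hat\mu_U$ and $\hat\mu_\lambda$ need no tuning. Second, in boundary populations, such as those in which nobody withholds, truncation can yield a first-order gain. We do not claim to dominate truncated estimators there. Third, our corrections trade a small bias for variance and rely on Assumption 2, so the placebo tests of ACCG remain relevant.

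## Appendix: Proofs

Constants $C$ may depend on $J$, $\gamma_1$ and any subscripts shown, but never on $n$ or $P$. Let $\mathcal A=(Y_i,Z_i)_{i\le n}$. We use three facts repeatedly.

First, any estimator of the form $\tilde\mu=\overline Y+(1-\overline Y)\tilde\tau$ satisfies
$$n(\tilde\mu-\mu)=-(1-\tau)(N-nr)+N(\tilde\tau-\tau).\tag{A1}$$

Second, for a function $\phi$ of $\mathcal A$, let $\phi^{(i)}$ be its value when $Y_i$ is set to 1. Conditioning on everything except $Y_i$ and summing over $i$ gives
$$\mathrm E[(N-nr)\phi]=q\,\mathrm E\sum_{i:Y_i=0}\big(\phi-\phi^{(i)}\big).\tag{A2}$$
This also holds conditionally on $Z_1,\dots,Z_n$.

Third, a U-statistic $\hat K$ of degree $d\le3$, with kernel in $[0,1]$ and mean $K$, satisfies
$$\mathrm E(\hat K-K)^{2l}\le CKn^{-l},\qquad l=2,3.\tag{A3}$$
Indeed, $\hat K$ is an average of means of $\lfloor n/d\rfloor$ independent kernel values (Hoeffding 1963). Jensen's inequality and the Marcinkiewicz–Zygmund inequality bound the left side by $Cn^{-l}$ times the $2l$-th central moment of the kernel. That moment is at most $K$.

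### Proof of Proposition 1

Let $V\sim f_1$ and $W\sim f_0$ be independent, and put $D=V-W$. Let $p_-=\Pr[D\le-1]$ and $p_+=\Pr[D\ge2]$, so that $H=p_-+p_+$. Since $h$ is nonincreasing, both
$$c_1=-\mathrm{Cov}[V,h(D)]\quad\text{and}\quad c_0=\mathrm{Cov}[W,h(D)]$$
are nonnegative. Since $\mathrm ED=\tau\in[0,1]$,
$$c_0+c_1=\mathrm E[(\tau-D)h(D)]\ge(1+\tau)p_-+(2-\tau)p_+\ge H+(1-\tau)p_+ .$$

On $\mathcal E$ we have $\mathrm E[\hat\tau\mid\mathcal A]=\tau$, $\mathrm E[\hat U\mid\mathcal A]=p_--p_+$, and $\mathrm{Cov}[\hat\tau,\hat U\mid\mathcal A]=-\sum_zc_z/N_z$. By (A1),
$$-\mathrm E[n(\hat\mu-\mu)\hat U]=(1-\tau)(p_--p_+)\,\mathrm E[(N-nr)\mathbb 1_{\mathcal E}]+\sum_zc_z\,\mathrm E\Big[\frac N{N_z}\mathbb 1_{\mathcal E}\Big].\tag{A4}$$

Let $\kappa=N/\max(N_0,N_1)$. Then $\kappa\ge1$, and $\kappa=2$ when $N_0=N_1=1$. By (A2),
$$0\le\mathrm E[(N-nr)\mathbb 1_{\mathcal E}]=q\,\mathrm E\big[(\mathbb 1\{N_0=1\}+\mathbb 1\{N_1=1\})\mathbb 1_{\mathcal E}\big]\le\mathrm E[\kappa\mathbb 1_{\mathcal E}].$$
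Since $N/N_z\ge\kappa$, the right side of (A4) is at least
$$\big(c_0+c_1-(1-\tau)p_+\big)\,\mathrm E[\kappa\mathbb 1_{\mathcal E}]\ge H\Pr[\mathcal E].$$
Jensen's inequality gives $\mathrm E\hat U^2\le H\Pr[\mathcal E]$. Therefore
$$G_n(\hat\mu_U)=-2\,\mathrm E[n(\hat\mu-\mu)\hat U]-\mathrm E\hat U^2\ge H\Pr[\mathcal E].\qquad∎$$

We will also need $G_n(\hat\mu_U)\le C$. This follows from (A4), because $N_z$ given $N$ is binomial and so $\mathrm E[\mathbb 1_{\mathcal E}N/N_z]\le2\,\mathrm E[N/(N_z+1)]\le2/\gamma_z$.

### Proof of Proposition 2

Let $\hat x(z,v)$ be the proportion of the sample with $(Y_i,Z_i,V_i)=(0,z,v)$. Its mean is $x(z,v)=\gamma_zrf_z(v)$. Both vectors lie in the compact convex set $\mathcal X=\{x\ge0:\sum x\le1\}$. For $x\in\mathcal X$, define
$$m_z=\sum_vx(z,v),\qquad s=m_0m_1,\qquad K(x)=\sum_{v,v'}x(1,v)\,x(0,v')\,h(v-v')^2 .$$
When $s>0$, we recover $f_z=x(z,\cdot)/m_z$, and $K=sH(f)$. At the population value, $s=\gamma_0\gamma_1r^2\le\Pr[\mathcal E]$ for $n\ge2$. A dot denotes the derivative along $P^t$ at $t=0$.

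We need a risk expansion whose error shrinks with $K$.

**Lemma 3.** *Let $g$ be twice continuously differentiable on $\mathcal X$ and vanish wherever $K<2k_0$, for some $k_0>0$. Then for all $n\ge2$ and $P\in\mathcal P$,*
$$\big|G_n\big(\hat\mu+g(\hat x)/n\big)+2\dot g+g(x)^2\big|\le C_g\,K(x)\,n^{-1/2}.$$

*Proof.* The gain equals $-2n\,\mathrm E[(\hat\mu-\mu)g(\hat x)]-\mathrm E\,g(\hat x)^2$.

Suppose first that $K(x)<k_0$. Then $g(x)=\dot g=0$, and the absolute gain is at most $C_g\,n\Pr[K(\hat x)\ge2k_0]$. Now $K(\hat x)$ is $(n-1)/n$ times a U-statistic with mean $K(x)$. By (A3), the probability is at most $C_gK(x)n^{-2}$, which suffices.

Suppose next that $K(x)\ge k_0$. It is then enough to obtain an error $O(n^{-1/2})$ uniformly. Write $\hat\mu=M(\hat x)$, so that $\mu=M(x)$. The function $M$ is bounded, and it is smooth where $m_0,m_1>0$. Since $m_0,m_1\ge k_0$ at $x$, both $M$ and $g$ differ from their linearizations at $x$ by $O(|\hat x-x|^2)$, uniformly. By (A1), the bias of $\hat\mu$ is at most $\Pr[\mathcal E^c]$ in absolute value, which is uniformly exponentially small. Since $\mathrm E|\hat x-x|^3=O(n^{-3/2})$,
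$$n\,\mathrm E[(\hat\mu-\mu)g(\hat x)]=\nabla g^{\top}\Sigma\nabla M+O(n^{-1/2}),\qquad \mathrm E\,g(\hat x)^2=g(x)^2+O(n^{-1/2}),$$
where $\Sigma=\mathrm{diag}(x)-xx^\top$. Differentiation gives
$$\frac{\partial M}{\partial x(z,v)}=-(1-\tau)+(2z-1)\frac{v-\nu_z}{\gamma_z}.$$
Using $\dot r=-(1-\tau)qr$, we find
$$(\Sigma\nabla M)(z,v)=x(z,v)\Big[-(1-\tau)q+(2z-1)\frac{v-\nu_z}{\gamma_z}\Big]=\dot x(z,v).$$
Hence $\nabla g^\top\Sigma\nabla M=\dot g$. ∎

Fix $\eta\in(0,1)$. Fix also a smooth $\rho:[0,\infty)\to[0,1]$ that equals 1 on $[0,1]$ and 0 on $[2,\infty)$.

*Step 1: the correction.* For any pair of distributions $f$, whether or not it satisfies (1), define
$$A(f)=\sum_{j=0}^J\big(F_1(j)-F_0(j)\big)_+^3,\qquad B(f)=\sum_{j=0}^J\big(F_0(j-1)-F_1(j)\big)_+^3 .$$
These functions are twice continuously differentiable, and (1) says that $A=B=0$.

The $t$-derivative of $F_1^t(j)$ is $\mathrm{Cov}[\mathbb 1\{V\le j\},V]/\gamma_1$ under $f_1^t$. It is negative unless $F_1(j)\in\{0,1\}$. The same holds for $F_0^t(j)$ with the opposite sign. Thus $A(f^t)$ is nonincreasing. Wherever $0<A(f^t)<1$, some difference $F_1^t(j)-F_0^t(j)$ lies in $(0,1)$, so the derivative is strictly negative. Likewise, $B(f^t)$ is nondecreasing, with positive derivative wherever it lies in $(0,1)$.

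The equations $A(f^a)=\eta$ and $B(f^b)=\eta$ therefore have at most one root each. Let $O$ be the set of $f$ for which both roots exist and $A(f),B(f)<\eta$. By the implicit function theorem, $O$ is relatively open, and the roots $a<0<b$ are twice continuously differentiable on it. On $O$, define
$$\ell=b-a,\qquad u=\frac{2\pi}{\ell}\cot\Big(\frac{-\pi a}{\ell}\Big),\qquad c=\rho(\eta\ell)\,\rho\big(4(A+B)/\eta\big)\,u .$$
Set $c=0$ off $O$.

The function $c$ vanishes outside
$$S=\{f\in O:\ \ell\le2/\eta,\ A+B\le\eta/2\}.$$
This set is compact, because the roots are bounded on it and limits of roots are roots. Hence $c$ is twice continuously differentiable everywhere. We record three further properties.

(i) *There is an $h_0>0$ such that $H\ge h_0$ on $S$.* If $H(f)=0$, all differences between support points of $f_1$ and $f_0$ lie in $\{0,1\}$. Tilting preserves supports, so every $f^t$ satisfies (1), and $f\notin O$. The claim follows by compactness.

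(ii) *$\sup|c|\le C\eta^{-1/3}$.* The functions $A(f^t)^{1/3}$ and $B(f^t)^{1/3}$ are $C$-Lipschitz in $t$. Hence $\min(-a,b)\ge\eta^{1/3}/C$ on $S$. Moreover, $|u|\le2/\min(-a,b)$.

(iii) *If $f$ satisfies (1), then $-2\dot c-c^2\ge0$. This quantity equals $4\pi^2/\ell^2$ if $f\in O$ and $\eta\ell\le1$, and it equals 0 if $f\notin O$.* For $f\notin O$, the function $c$ vanishes near $f$. On $O$ we have $\dot a=-1$ and $\dot\ell=0$, so $\csc^2-\cot^2=1$ gives
$$-2\dot u-u^2=4\pi^2/\ell^2 .$$
The second cutoff equals 1 near $f$, and the first is constant along the path. Therefore $-2\dot c-c^2\ge\rho(\eta\ell)\,4\pi^2/\ell^2$, with equality when $\rho(\eta\ell)=1$.

*Step 2: populations in which "No" is rare.* Since $\int_0^\eta ds/s=\infty$, there are an $s_0>0$ and a smooth $w:[0,1]\to[0,1]$ with
$$w=0\text{ on }[0,s_0],\qquad w=1\text{ on }[\eta,1],\qquad s|w'(s)|\le\frac{\eta h_0}{8+8\sup|c|}.$$
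Put $g(x)=w(s)c(f)$, with $g=0$ when $s=0$. Lemma 3 applies with $2k_0=s_0h_0$. Write $C_\eta$ for its constant.

For $P\in\mathcal P$, we have $|\dot s|=2(1-\tau)qs\le2s$. Properties (i) and (iii) give
$$-2\dot g-g^2\ \ge\ w\,(-2\dot c-c^2)-2|\dot w\,c|\ \ge\ -\tfrac12\eta H\,\mathbb 1\{s\ge s_0\}.\tag{A5}$$

*Step 3: proof of (a).* Define
$$\hat\mu_\eta=\hat\mu+\frac{\eta\hat U+(1-\eta)g(\hat x)}{n}.$$
Expanding the square gives
$$G_n(\hat\mu_\eta)=\eta\,G_n(\hat\mu_U)+(1-\eta)\,G_n\big(\hat\mu+g(\hat x)/n\big)+\eta(1-\eta)\,\mathrm E\big(\hat U-g(\hat x)\big)^2.\tag{A6}$$
For all $n$ beyond a threshold depending only on $\eta$, $J$ and $\gamma_1$,
$$C_\eta n^{-1/2}\le\eta/12,\qquad\text{and}\qquad\Pr[\mathcal E]\ge3/4\ \text{ whenever }s\ge s_0.\tag{A7}$$
For such $n$, combine Proposition 1, Lemma 3, (A5) and the bound $K=sH\le H\Pr[\mathcal E]$. For every $P\in\mathcal P$, we obtain
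$$G_n(\hat\mu_\eta)\ge\Big(\eta-\frac{2\eta}3-\frac\eta{12}\Big)H\Pr[\mathcal E]>0 .$$

Choose integers $n(2)<n(3)<\cdots$, with $n(k)\ge k$, such that (A7) holds for $\eta=1/k$ and all $n\ge n(k)$. Define
$$\hat\mu_*=\begin{cases}\hat\mu_U,& n<n(2),\\ \hat\mu_{1/k},& n(k)\le n<n(k+1).\end{cases}$$
This proves (a). By (ii), we also have $|\hat\mu_*-\hat\mu|\le Cn^{-2/3}$.

*Step 4: proof of (b).* Fix $P$. As $n\to\infty$, the value of $\eta$ in use tends to zero. The first term of (A6) is $O(\eta)$. The last is $O(\eta^{1/3})$ by (ii). Eventually $\eta<s$, and then $g=c$ near $x$. By Lemma 3 and (A7),
$$G_n(\hat\mu_*)=(1-\eta)(-2\dot c-c^2)+o(1).$$

If $L=\infty$, then $A(f^t)$ or $B(f^t)$ vanishes for all $t$. Thus $f\notin O$ for every $\eta$, and the limit is 0.

If $L<\infty$, then $A(f^t)>0$ exactly when $t<t_-$, and $B(f^t)>0$ exactly when $t>t_+$. Both roots therefore exist for small $\eta$, with $a\to t_-$ and $b\to t_+$. So $\ell\to L$, and (iii) gives the limit $4\pi^2/L^2$. ∎

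### Proof of Proposition 3

Use the coordinates $\theta$ consisting of $\beta=\operatorname{logit}q$ and $\theta_{z,v}=\log\{f_z(v)/f_z(0)\}$ for $v\ge1$. The interior populations form an open set. Put $\partial_z=\sum_vv\,\partial/\partial\theta_{z,v}$. Differentiation along the path is the operator
$$\mathcal D=(1-\tau)\partial_\beta+\partial_1/\gamma_1-\partial_0/\gamma_0 .$$

**Lemma 4.** *For any estimators $\tilde\mu$, and any continuously differentiable $\psi$ with compact support in the interior,*
$$\limsup_n\int G_n(\tilde\mu)\,\psi^2\,d\theta\le4\int(\mathcal D\psi)^2\,d\theta .$$

*Proof.* The sample space is finite. Samples outside $\mathcal E$ contribute at most $n^2\int\Pr[\mathcal E^c]\psi^2d\theta$, which tends to zero.

Fix a sample in $\mathcal E$. Let $p_\theta$ be its probability, let $\Delta=n(\tilde\mu-\hat\mu)$, and set
$$\hat{\mathcal D}=(1-\tau)\partial_\beta+(N/N_1)\partial_1-(N/N_0)\partial_0 .$$
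We have $\partial_\beta\log p_\theta=nr-N$. Also, $\partial_z\log p_\theta$ is the sum of $V_i-\nu_z$ over those in arm $z$ who answer "No." By (A1),
$$\hat{\mathcal D}\log p_\theta=n(\hat\mu-\mu).$$
Since $\tau$ does not depend on $\beta$, the field $\hat{\mathcal D}$ has zero divergence. Integrating by parts, the contribution of this sample is
$$\int\big(-2\Delta\,\hat{\mathcal D}p_\theta-\Delta^2p_\theta\big)\psi^2\,d\theta=\int\big(4\Delta\psi\,\hat{\mathcal D}\psi-\Delta^2\psi^2\big)p_\theta\,d\theta\le4\int(\hat{\mathcal D}\psi)^2p_\theta\,d\theta .$$
Now sum over samples. Hoeffding's inequality and the bound $N/N_z\le n$ show that $\mathrm E[(N/N_z-1/\gamma_z)^2\mathbb 1_{\mathcal E}]\to0$, uniformly on the support of $\psi$. The claim follows. ∎

Each path crosses the hyperplane $\theta_{1,1}=0$ at exactly one point $y$. Write $y^t$ for the path through $y$. The map $(y,t)\mapsto y^t$ is an invertible linear map followed by a shear in $\beta$, so it is a diffeomorphism with constant Jacobian. In these coordinates, $\mathcal D=\partial_t$.

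Let $\varphi(t)$ be continuously differentiable with compact support. Let $\Omega_\varphi$ be the open set of $y$ such that $y^t$ is interior for every $t$ in that support. Apply Lemma 4 and Fatou's lemma to $\psi=\zeta(y)\varphi(t)$, where $\zeta$ is smooth with compact support in $\Omega_\varphi$. Since $\zeta$ is arbitrary,
$$\int\Gamma(y^t)\varphi(t)^2\,dt\le4\int\varphi'(t)^2\,dt\qquad\text{for almost every }y\in\Omega_\varphi.\tag{A8}$$

Choose a countable family of such $\varphi$ whose members supported in any given bounded open interval are dense in that interval's Sobolev space $H_0^1$. Outside a single null set of $y$, (A8) holds for every member with $y\in\Omega_\varphi$.

If $P$ is interior, both count distributions have full support. Then $0<L<\infty$, and strict monotonicity shows that $P^t$ is interior for all $t\in(t_-,t_+)$. Shift the origin of the path to $P$, and let $\varphi$ tend to $\sin(\pi(t-t_-)/L)$ in $H_0^1(t_-,t_+)$. The right side of (A8) tends to $2\pi^2/L$. Since $\Gamma\ge0$, Fatou's lemma gives (2).

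The last assertion follows from (2) and Fubini's theorem, because the weights in (2) are positive and integrate to one. ∎

### Proof of Proposition 4

For subjects who answer "Yes," $W_i=V_i-Z_i$ is observed. Let $\hat\mu_R$ be $\hat\mu_S$ recomputed after each such $W_i$ is replaced by their pooled mean. By exchangeability, $\hat\mu_R$ is the conditional expectation of $\hat\mu_S$ given $\mathcal A$, the counts of those who answer "No," and the unordered values $W_i$ of those who answer "Yes."

Let $T_z=n_z-N_z$. The Rao–Blackwell identity gives
$$\mathrm{MSE}[\hat\mu_S]-\mathrm{MSE}[\hat\mu_R]=\mathrm E(\hat\mu_S-\hat\mu_R)^2=\omega^2\,\mathrm E\Big[\frac{T_0T_1}{T_0+T_1}\Big(\frac1{n_0}+\frac1{n_1}\Big)^2\Big],\tag{A9}$$
where the integrand is zero if $T_0T_1=0$. Define
$$Q=\Pr[Y_1=Y_2=1,\ W_1\ne W_2,\ Y_3=0].$$
Then $0<Q\le2q^2\omega^2$. The integrand in (A9) is at least $8/n^2$ when $T_0T_1>0$, an event of probability at least $\gamma_0\gamma_1q^2$. Thus, for $n\ge2$,
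$$\mathrm{MSE}[\hat\mu_S]-\mathrm{MSE}[\hat\mu_R]\ge4\gamma_0\gamma_1Q/n^2.\tag{A10}$$

For $n\ge3$, let $\hat Q$ be the U-statistic estimating $Q$. For $\epsilon>0$, put
$$\hat\chi=1-\rho\big(\hat Q/(2\epsilon)\big),\qquad\tilde\mu_\epsilon=(1-\hat\chi)\hat\mu_R+\hat\chi\hat\mu_* .$$
All these estimators are uniformly bounded. We show that $\tilde\mu_\epsilon$ strictly beats $\hat\mu_S$ throughout $\mathcal P$ once $n$ exceeds a threshold that does not depend on $P$.

*Case $Q<\epsilon$.* By (A3), $\Pr[\hat\chi\ne0]\le C_\epsilon Qn^{-3}$. Hence
$$\mathrm{MSE}[\tilde\mu_\epsilon]\le\mathrm{MSE}[\hat\mu_R]+C_\epsilon Qn^{-3},$$
and (A10) gives the claim.

*Case $Q\ge\epsilon$.* Here $r\ge\epsilon$ and $q\omega^2\ge\epsilon/2$, and all statements below are uniform over such $P$. The estimators $\hat\mu_S$ and $\hat\mu$ are bounded functions of sample proportions, with uniformly bounded derivatives near the population values. Their errors, scaled by $\sqrt n$, therefore have bounded fourth moments, and their second moments converge to $\sigma_S^2$ and $\sigma^2$. Both statements for $\hat\mu$ pass to $\hat\mu_*$, since $|\hat\mu_*-\hat\mu|\le Cn^{-2/3}$. The fourth-moment bound for $\hat\mu_S$ passes to $\hat\mu_R$ by Jensen's inequality.

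By the law of large numbers, $n$ times (A9) is at least $q\omega^2/(\gamma_0\gamma_1)-o(1)$. Since $q\omega^2/(\gamma_0\gamma_1)\ge2\epsilon$, this and Lemma 2 give
$$\max\big(n\,\mathrm{MSE}[\hat\mu_R],\ n\,\mathrm{MSE}[\hat\mu_*]\big)\le\sigma_S^2-2\epsilon+o(1).$$
By (A3) and the Cauchy–Schwarz inequality, replacing $\hat\chi$ by the constant $1-\rho(Q/(2\epsilon))$ changes $n\,\mathrm{MSE}[\tilde\mu_\epsilon]$ by $o(1)$. Convexity then gives the same upper bound for $\tilde\mu_\epsilon$, which proves the claim.

Choose strictly increasing thresholds for $\epsilon=1,1/2,1/3,\dots$. Let $\hat\mu_{**}$ equal $\hat\mu_R$ below the first threshold, and $\tilde\mu_{1/k}$ from the $k$-th threshold up to the next. This estimator beats $\hat\mu_S$ for every $n\ge2$.

For fixed $P$, eventually $8\epsilon\le Q$. Then $\hat\mu_{**}=\hat\mu_*$ unless $\hat Q<Q/2$, which has probability $O(n^{-3})$ by (A3). The two gains thus have the same limit. ∎

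### Proof of Proposition 5

*(a)* Condition on $Z_1,\dots,Z_n$. Put $\tilde\tau=\frac12+\lambda(\hat\tau-\frac12)$, $\alpha_z=1/(N_z+1)$, and
$$\delta=1-\lambda=\frac{N+1}{N+2}(\alpha_0+\alpha_1).$$
Given $\mathcal A$, the variance of $\tilde\tau$ is at most $\lambda\sum_z\sigma_z^2\alpha_z$, because $\lambda/N_z\le\alpha_z$ on $\mathcal E$. Its bias is $\delta(\frac12-\tau)$. By the variance condition, the squared bias is at most $\delta^2/4\le\delta\sum_z\sigma_z^2\alpha_z$. Adding the two,
$$\mathrm E[(\tilde\tau-\tau)^2\mid\mathcal A]\le\sum_z\sigma_z^2\alpha_z .$$
By (A1),
$$n^2\,\mathrm E(\hat\mu_\lambda-\mu)^2\le nqr(1-\tau)^2+\sum_z\sigma_z^2\,\mathrm E[N^2\alpha_z]+(1-\tau)(2\tau-1)\,\mathrm{Cov}[N,N\delta].\tag{A11}$$

Given $N$, the count $N_z$ is hypergeometric. Vandermonde's identity gives
$$(N+1)\,\mathrm E[\alpha_z\mid N]=\frac{n+1}{n_z+1}\bigg[1-\binom{n-n_z}{N+1}\Big/\binom{n+1}{N+1}\bigg].\tag{A12}$$
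This is nondecreasing in $N$. Hence so is
$$\mathrm E[N\delta\mid N]=\frac N{N+2}\sum_z(N+1)\,\mathrm E[\alpha_z\mid N],$$
and therefore $\mathrm{Cov}[N,N\delta]\ge0$. Changing a "No" to a "Yes" cannot decrease $\delta$, so (A2) gives $\mathrm{Cov}[N,N\delta]\le\mathrm E[N\delta]$.

Since $(1-\tau)(2\tau-1)\le1/8$, the last term of (A11) is at most $\sum_z\sigma_z^2\,\mathrm E[N\alpha_z]$. By (A12),
$$\mathrm E[N(N+1)\alpha_z]\le nr\,\frac{n+1}{n_z+1},$$
which proves (3). Finally, average over the assignment using
$$\mathrm E\Big[\frac{n+1}{n_z+1}\Big]=\frac{1-(1-\gamma_z)^{n+1}}{\gamma_z}<\frac1{\gamma_z}.$$

*(b)* Suppose that such an estimator $\tilde\mu$ exists. The following estimates are uniform on compact sets of interior populations. By (A1),
$$n^2\,\mathrm{MSE}[\hat\mu]=nqr(1-\tau)^2+\sum_z\sigma_z^2\,\mathrm E[\mathbb 1_{\mathcal E}N^2/N_z]+o(1).$$
On $\mathcal E$, we have $1/N_z\ge1/(N_z+1)+1/\{(N_z+1)(N_z+2)\}$. Since $N_z$ given $N$ is binomial,
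$$\mathrm E\Big[\mathbb 1_{\mathcal E}\frac{N^2}{N_z}\Big]\ge\mathrm E\Big[\frac{N^2}{\gamma_z(N+1)}+\frac{N^2}{\gamma_z^2(N+1)(N+2)}\Big]-o(1)=\frac{nr}{\gamma_z}+\frac{1-\gamma_z}{\gamma_z^2}-o(1).$$
It follows that $G_n(\tilde\mu)\ge\gamma_0\sigma_1^2/\gamma_1^2-o(1)$. Apply Lemma 4 to $\psi=\zeta(y)\varphi(t)$, and let $\zeta^2$ concentrate at a point. This gives
$$\frac{\gamma_0}{\gamma_1^2}\int\sigma_1^2(y^t)\varphi(t)^2\,dt\le4\int\varphi'(t)^2\,dt\qquad\text{for every }y\in\Omega_\varphi.\tag{A13}$$

Take $\varphi(t)=\rho(|t|/T)$ with $T\ge1$. Define $y$ by $q=1/2$ and
$$f_0\propto(1,\epsilon,\dots,\epsilon^J),\qquad f_1\propto(1,1,\epsilon^{3/2},\dots,\epsilon^{J+1/2}).$$
For $|t|\le2T$, tilting changes these weights by bounded factors. Comparing upper tails shows that (1) holds strictly for all such $t$ when $\epsilon$ is small, so $y\in\Omega_\varphi$.

As $\epsilon\to0$, $f_1^t$ tends to the Bernoulli distribution with log odds $t/\gamma_1$. The limit of the left side of (A13) is therefore bounded below by a positive constant that does not depend on $T$. The right side is $O(1/T)$, which is a contradiction for large $T$. ∎
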